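\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{alg}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\diag}{\operatorname{diag}}

\title{A Multilevel Smoothing Newton Method for Parabolic PDEs with Hysteresis: Uniform Contraction and Work Bounds on Quasi-Uniform Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each implicit time step for a parabolic equation with hysteresis requires the solution of a system $Ax+F(x)=f$ whose diagonal nonlinearity depends on the past. Xu and Cao proved that a smoothing Newton method solves these systems globally and locally Q-quadratically, but gave no global rate. We replace the line search by a multilevel correction whose coarse problems are formed by Moreau--Yosida smoothing. Consider linear finite elements with $n$ unknowns on quasi-uniform meshes in dimension at least two, and scalar piecewise monotone hysteresis with Lipschitz constant $L$. We prove that each correction contracts the energy error by a factor independent of the mesh size $h$, the time step $\tau$, the memory, and $L$. Relative accuracy $\eta$ is reached from any initial guess with $O(n\log(2+L)\log(2/\eta))$ arithmetic operations and scalar evaluations, all linear algebra included. Neither a discrete maximum principle for $A$ nor differentiability of $F$ is required. If $F$ is piecewise $C^2$, the method is also locally Q-quadratic, and the factor $\log(2+L)$ drops out of the leading term as $\eta\to0$. Given exact scalar solves, the correction retains its contraction factor for arbitrary maximal monotone graphs, at cost $O(n\log(2+\tau/h^2))$.
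\end{abstract}

\noindent\textbf{Keywords:} Hysteresis, Smoothing Newton method, Nonlinear multigrid, Moreau--Yosida smoothing, Complexity

\noindent\textbf{MSC Classification:} 47J40, 65H10, 65M55, 65M60, 65Y20

\section{Introduction}\label{sec:intro}

The response of a ferromagnet, a thermostat or a partially saturated soil depends on the path followed by its input. Hysteresis operators describe this dependence when the speed along the path is irrelevant \cite{Vis,BS}. In combination with diffusion they lead to the semilinear and quasilinear equations
\begin{align}
&\partial_t u+\mathcal A u+\mathcal W(u,\xi^0)=f,\label{eq:semi}\\
&\partial_t\bigl[u+\mathcal W(u,\xi^0)\bigr]+\mathcal A u=f,\label{eq:quasi}
\end{align}
on a domain in $\R^N$, with a symmetric elliptic operator $\mathcal A$, a hysteresis operator $\mathcal W$ and an initial memory $\xi^0$.

The implicit Euler finite element method \cite{VV} produces at every time step a system $Ax+F(x)=f$, where $A\in\R^{n\times n}$ is symmetric positive definite and $F$ is diagonal, monotone and Lipschitz continuous. Xu and Cao \cite{XC} described this structure and, for piecewise $C^2$ components, gave criteria on a smoothing of $F$ under which the line-search method of Chen, Qi and Sun \cite{CQS} converges globally and locally Q-quadratically \cite[Thm.~4.4]{XC}. Their theorem does not bound the number of iterations, and every iteration contains an exact linear solve. In a transient simulation one would like to control the whole cost in terms of the mesh size $h$, the time step $\tau$ and the Lipschitz constant $L$ of the hysteresis, whatever the current memory. The dependence on $L$ matters: in eddy-current problems $L$ is the largest differential susceptibility, often $10^3$ or more.

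One group of quantitative results is robust in the mesh but not in the nonlinearity. Egger and Engertsberger \cite{EE} proved a mesh-independent linear rate and local superlinear convergence for a damped semismooth Newton method in magnetostatics with vector hysteresis. Their rate is derived from the extreme slopes of the material law. For the present systems, accelerated gradient descent \cite{Nes} with an optimal linear preconditioner needs $O(n\sqrt{1+L})$ operations per digit.

A second group is robust in the nonlinearity but not in the mesh. Monotone multigrid and truncated nonsmooth Newton multigrid methods converge globally for separable convex terms \cite{Kor,GS}. The global rate bounds known to us for multilevel methods of this kind deteriorate with the number of levels, polynomially for $N=2$ and exponentially for $N=3$; see \cite{Tai,Bad,GK}. Park's two-level bound \cite{Park} is independent of the nonlinearity but involves the ratio of the coarse and fine mesh sizes. Graph algorithms offer another route. For sign-constrained quadratic problems, Vladu \cite{Vla} needs $\widetilde O(n^{1/3})$ linear solves when the matrix is an M-matrix. Chen, Peng and Wang \cite{CPW} treat graph Laplacians by a randomized method whose cost per digit is the number of edges times a power of $\log n$. Separable convex flow problems with suitable barriers can be solved in almost-linear time \cite{CKL}.

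We obtain both kinds of robustness at once. The closest earlier work in technique is \cite{CPW}. From it we take the recursive pattern of replacing the quadratic form by a spectrally equivalent one, eliminating leaves, and compressing the resulting scalar functions on a geometric scale. Our quadratic forms follow the auxiliary space method \cite{Xu} and Steiner tree preconditioning \cite{Gre,KM}, and the recursion is balanced as in algebraic multilevel iterations \cite{AV}. What we add is a hierarchy in which each of these reductions loses only a constant factor, together with a compression of arbitrary monotone Lipschitz functions from $O(\log(2+L))$ point values per node. This number does not grow with $n$, because the sampling windows are chosen node by node and the range of slopes relative to the mass does not grow from grid to grid.

There are three main results. They concern linear elements on quasi-uniform meshes with $N\ge2$ and scalar monotone nonlinearities.
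First, for Lipschitz nonlinearities we construct a deterministic cycle of cost $O(n\log(2+L))$ that contracts the energy error by a factor independent of $h$, $\tau$, $L$ and the memory. The matrix $A$ may have positive off-diagonal entries.
Second, we use this cycle to globalize a smoothing Newton method that needs only point values of $F$. Relative accuracy $\eta$ costs $O(n\log(2+L)\log(2/\eta))$ operations. Under the piecewise $C^2$ hypothesis of \cite{XC} the convergence is Q-quadratic, and the asymptotic cost per digit is $O(n)$ uniformly in $L$ (Theorem~\ref{thm:main}).
Third, if scalar inclusions can be solved exactly, the cycle has the same contraction factor for all maximal monotone graphs, at cost $O(n\log(2+\tau/h^2))$ (Theorem~\ref{thm:graphs}). This includes obstacle problems in three dimensions.
For an arbitrary symmetric positive definite $A$ we retain global convergence and, for piecewise $C^2$ components, Q-quadratic convergence, but no uniform work bound. The results are theoretical: the constants are large, and we report no computations.

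Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:structure} builds the hierarchy and the coarse nonlinearities. Section~\ref{sec:solver} presents the Newton method and the cycle, and Section~\ref{sec:main} proves the main theorems. Section~\ref{sec:concl} lists open questions. A finite element norm equivalence is proved in Appendix~\ref{app}.

\section{Parabolic Problems with Hysteresis}\label{sec:setting}

\subsection{Structural Assumptions}

The operator $\mathcal W$ applies a causal, rate-independent operator on $C[0,T]$ separately at each point of a domain $\Omega$.

\begin{assumption}[Piecewise monotonicity and Lipschitz continuity]\label{asp:hyst}
On a time interval where the input is monotone, the output is monotone in the same sense. On an interval where the input is affine, the increment of the output is at most $L$ times that of the input in modulus.
\end{assumption}

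Fix an initial memory and past values $v_0,\dots,v_{k-1}$. The associated \emph{level function} maps $y\in\R$ to the final output for the piecewise affine input through $v_0,\dots,v_{k-1},y$. Under Assumption~\ref{asp:hyst}, every level function is nondecreasing and $L$-Lipschitz \cite[Prop.~3.1]{XC}. We call a function \emph{piecewise $C^2$} if $\R$ is a finite union of closed intervals on each of which it is $C^2$. This property is assumed only where we say so.

\subsection{Numerical Approximation}

\begin{assumption}[Discretization]\label{asp:fem}
The domain $\Omega\subset\R^N$, $N\ge2$, is a bounded Lipschitz polyhedron. The bilinear form $a$ of $\mathcal A$ is symmetric, and
\[
\alpha\|u\|_{H^1(\Omega)}^2\le a(u,u)\le\beta\|u\|_{H^1(\Omega)}^2,\qquad \alpha>0,
\]
for all $u$ vanishing on the Dirichlet boundary. The simplicial meshes resolve that boundary and are shape-regular and quasi-uniform, with largest diameter $h$. The time step satisfies $0<\tau\le T$. The matrix is $A=M+\tau K$, where $M$ and $K$ are the consistent mass matrix and the stiffness matrix of continuous linear elements at the $n\ge1$ free vertices. The form $a$ is local, so that $K$ couples only neighboring vertices. The weight $d_i$ is the integral of the $i$th basis function.
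\end{assumption}

With nodal quadrature for the hysteresis term, every implicit Euler step has the following form \cite[Sect.~3.2]{XC}.

\begin{problem}\label{prob}
Let $A\in\R^{n\times n}$ be symmetric positive definite, $f\in\R^n$, $d_i>0$ and $\kappa\ge0$. Let $F_i(x)=\phi_i(x_i)$ with
\begin{equation}\label{eq:slope}
0\le\frac{\phi_i(t)-\phi_i(t')}{t-t'}\le\kappa d_i\qquad(t\ne t').
\end{equation}
Find $x^*$ such that $H(x^*)=0$, where $H(x):=Ax+F(x)-f$.
\end{problem}

Up to an additive constant, $\phi_i$ is a level function multiplied by $\tau d_i$ for \eqref{eq:semi} and by $d_i$ for \eqref{eq:quasi}. Thus $\kappa=\tau L$ and $\kappa=L$, respectively, at every time step and for every memory.

A constant is called \emph{uniform} if it depends only on $N$, $\Omega$, $T$, $\alpha$, $\beta$ and the shape-regularity and quasi-uniformity constants. The symbols $\lesssim$ and $\simeq$ hide uniform constants. Under Assumption~\ref{asp:fem} we have $n\simeq h^{-N}$ and $d_i\simeq h^N$. An \emph{operation} is an exact arithmetic operation, a comparison, or the evaluation of one $\phi_i$ at one point. The matrix $A$ and the assignment of vertices to cells below are prepared once for all time steps, and their cost is not counted.

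We write $\|\cdot\|$ for the Euclidean norm, $\|z\|_B^2=z^TBz$, and $\preceq$ for the order of quadratic forms. The modulus $|z|$ and the relation $\le$ are understood entrywise. A \emph{Stieltjes matrix} is a symmetric positive definite matrix with nonpositive off-diagonal entries. Its inverse is entrywise nonnegative \cite{Var}.

\section{Multilevel Structure of the Fully Discrete Systems}\label{sec:structure}

\subsection{Energy Formulation}

The mapping $H$ is the gradient of
\[
\J(x)=\tfrac12\|x\|_A^2+\sum_{i=1}^n\int_0^{x_i}(\phi_i(t)-f_i)\,dt .
\]
Since $\J-\frac12\|\cdot\|_A^2$ is convex, $x^*$ exists, is unique, and satisfies
\begin{equation}\label{eq:gap}
\tfrac12\|x-x^*\|_A^2\le\J(x)-\J(x^*)\le\tfrac12\|H(x)\|_{A^{-1}}^2 .
\end{equation}

All subproblems will be of the same type. A \emph{pair} $(B,g)$ consists of a symmetric positive definite matrix $B$ and convex lower semicontinuous functions $g_v\colon\R\to\R\cup\{+\infty\}$, one for each index $v$, that are finite at $0$. Put
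\[
E_{B,g}(z)=\tfrac12\|z\|_B^2+\sum_v g_v(z_v),\qquad \G(B,g)=E_{B,g}(0)-\min E_{B,g}.
\]
Additive constants in $g_v$ play no role, and the algorithms work only with derivatives.

\begin{definition}
Let $0<\theta\le1$. A vector $z$ is \emph{$\theta$-accurate} for $(B,g)$ if $E_{B,g}(0)-E_{B,g}(z)\ge\theta\,\G(B,g)$. The family $g$ has \emph{width} $\Lambda$ if each $g_v$ is differentiable and all difference quotients of $g_v'$ lie in $[c_v,c_v+\Lambda]$, with known numbers $c_v\ge0$. A pair of width zero is called \emph{linear}.
\end{definition}

A linear pair has $g_v'(t)=c_vt-b_v$ and represents the system $(B+C)z^*=b$ with $C=\diag(c_v)$. In this case
\begin{equation}\label{eq:linacc}
z\text{ is $(1-\delta^2)$-accurate}\iff\|z-z^*\|_{B+C}\le\delta\|z^*\|_{B+C}.
\end{equation}

At a point $z$ of finite energy, the \emph{correction problem} is the pair $(B,g^z)$ with $g^z_v(t)=g_v(z_v+t)+(Bz)_vt$. It has the same width as $g$, and $E_{B,g^z}(e)$ differs from $E_{B,g}(z+e)$ by a constant. Therefore a $\theta$-accurate correction $e$ gives
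\begin{equation}\label{eq:corr}
E_{B,g}(z+e)-\min E_{B,g}\le(1-\theta)\bigl(E_{B,g}(z)-\min E_{B,g}\bigr).
\end{equation}

The following standard observation allows us to change the matrix at a price that does not depend on $g$.

\begin{lemma}\label{lem:spectral}
If $B\preceq S\preceq\gamma B$, then a $\theta$-accurate vector for $(S,g)$ is $(\theta/\gamma)$-accurate for $(B,g)$.
\end{lemma}
\begin{proof}
Normalize $g_v(0)=0$ and let $z^*$ minimize $E_{B,g}$. Convexity gives $g_v(z_v^*/\gamma)\le g_v(z_v^*)/\gamma$, so $E_{S,g}(z^*/\gamma)\le E_{B,g}(z^*)/\gamma$. Hence $\G(S,g)\ge\G(B,g)/\gamma$. The claim follows because $E_{B,g}\le E_{S,g}$, with equality at $0$.
\end{proof}

\subsection{Auxiliary Grids and Tree Forms}\label{sec:grids}

Let Assumption~\ref{asp:fem} hold. Enclose $\overline\Omega$ in a cube of side $2\operatorname{diam}\Omega$. Divide this cube dyadically into grids $G_0,\dots,G_J$ with cell sides $h_j=2^jh_0$, where $h/2<h_0\le h$ and $G_J$ is a single cell. Then $J\ge1$ and $|G_0|\simeq n$. For $z\in\R^{G_j}$ put
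\[
\mathcal L(z)=\sum_{v\sim v'}(z_v-z_{v'})^2,\qquad
\|z\|_{B_j}^2=h_j^N\|z\|^2+\tau h_j^{N-2}\mathcal L(z),\qquad
\omega_j=h_j^N+4N\tau h_j^{N-2}.
\]
The sum runs over the \emph{grid edges}, that is, the unordered pairs of cells with a common face. Let $P$ copy the value of a cell to its $2^N$ children, and let $R$ average over the children.

\begin{lemma}\label{lem:grid}
For $z\in\R^{G_j}$ and $y\in\R^{G_{j+1}}$,
\begin{gather}
\|z\|_{B_j}^2\le\omega_j\|z\|^2,\qquad \|Py\|_{B_j}^2\le2\|y\|_{B_{j+1}}^2,\label{eq:grid1}\\
\|Rz\|_{B_{j+1}}^2\le\|z\|_{B_j}^2,\qquad \omega_j\|z-PRz\|^2\le2N\|z\|_{B_j}^2.\label{eq:grid2}
\end{gather}
\end{lemma}
\begin{proof}
A cell has at most $2N$ neighbors, so $\mathcal L(z)\le4N\|z\|^2$. Moreover $\|Py\|^2=2^N\|y\|^2$ and $\mathcal L(Py)=2^{N-1}\mathcal L(y)$. This proves \eqref{eq:grid1}.

Jensen's inequality gives $\|Rz\|^2\le2^{-N}\|z\|^2$. The difference of $Rz$ across a coarse edge in the coordinate direction $e$ is the mean of $z_{v+2e}-z_v$ over the children $v$ of the first cell. Its square is at most
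\[
2^{1-N}\sum_v\bigl[(z_{v+2e}-z_{v+e})^2+(z_{v+e}-z_v)^2\bigr].
\]
Each fine edge occurs at most twice when we sum over the coarse edges. Hence $\mathcal L(Rz)\le2^{2-N}\mathcal L(z)$, which proves the first part of \eqref{eq:grid2}. The children of a cell form a hypercube graph, whose smallest positive Laplacian eigenvalue is $2$. Thus $\|z-PRz\|^2\le\min\{\|z\|^2,\frac12\mathcal L(z)\}$, which proves the second part.
\end{proof}

We group $p$ consecutive grids into one \emph{stage}. Fix an integer $p\ge1$ such that
\begin{equation}\label{eq:p}
\gamma:=2^{p+1}(2Np+1)\quad\text{satisfies}\quad 8\gamma\le2^{pN-1}.
\end{equation}
For definiteness take $p=11$, which works for every $N\ge2$. This is the only place where $N\ge2$ is needed.

Stage $0$ carries the matrix $A_0=A$. Stage $l\ge1$ carries $A_l=B_{j(l)}$, where $j(l)=\min\{(l-1)p,J\}$. The last stage $\bar l\ge2$ is the first one with $j(l)=J$. Let $n_l$ be the order of $A_l$. We have
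\begin{equation}\label{eq:mu}
A_l\succeq\mu_lI,\qquad \mu_0=\frac{\min_id_i}{N+2},\qquad \mu_l=h_{j(l)}^N\quad(l\ge1).
\end{equation}
For $l=0$ this holds because the mass matrix of a simplex $\Delta$ is $\frac{|\Delta|}{(N+1)(N+2)}(I+\mathbf 1\mathbf 1^T)$.

Consecutive stages are linked by quadratic forms in which every variable outside the last layer is coupled only to its parent and its children. Assign to each mesh vertex $i$ a parent cell $\pi(i)\in G_0$ containing it. Let $n_*\lesssim1$ be the largest number of vertices with the same parent. Define
\[
Q_0(x,z)=\omega_0\sum_i(x_i-z_{\pi(i)})^2+\|z\|_{A_1}^2,
\]
where the sum includes the Dirichlet vertices, with $x_i=0$ there. For $1\le l<\bar l$, with $j=j(l)$ and $r=j(l+1)-j\le p$, define
\[
Q_l(z^{(0)},\dots,z^{(r)})=\sum_{i=0}^{r-1}\omega_{j+i}\|z^{(i)}-Pz^{(i+1)}\|^2+\|z^{(r)}\|_{A_{l+1}}^2,\qquad z^{(i)}\in\R^{G_{j+i}}.
\]
For $l=0$ we use the same notation with $j=0$, $r=1$ and $(z^{(0)},z^{(1)})=(x,z)$. Given $\lambda_l\ge1$, let $S_l$ be the symmetric matrix with
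\[
\|z\|_{S_l}^2=\lambda_l\min_{z^{(1)},\dots,z^{(r)}}Q_l(z,z^{(1)},\dots,z^{(r)}).
\]
This matrix is never assembled.

\begin{proposition}\label{prop:tree}
There are uniform constants $\lambda_0,\gamma_0\ge1$ such that, with $\lambda_l=2^{p+1}$ and $\gamma_l=\gamma$ for $l\ge1$, each $S_l$ is a Stieltjes matrix and
\begin{equation}\label{eq:equiv}
A_l\preceq S_l\preceq\gamma_lA_l\qquad(0\le l<\bar l).
\end{equation}
\end{proposition}
\begin{proof}
The matrix of $Q_l$ is Stieltjes. Partition it into blocks $X_{00},X_{01},X_{11}$ according to $z^{(0)}$ and the remaining variables. Then $S_l=\lambda_l(X_{00}-X_{01}X_{11}^{-1}X_{01}^T)$ is positive definite. It is Stieltjes because $X_{01}\le0$ and $X_{11}^{-1}\ge0$.

The case $l=0$ of \eqref{eq:equiv} is proved in Appendix~\ref{app}. For $l\ge1$ write
\[
z^{(0)}=\sum_{i<r}P^i(z^{(i)}-Pz^{(i+1)})+P^rz^{(r)}.
\]
By \eqref{eq:grid1} and the Cauchy--Schwarz inequality,
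\[
\|z^{(0)}\|_{A_l}\le\sum_{i<r}2^{i/2}\omega_{j+i}^{1/2}\|z^{(i)}-Pz^{(i+1)}\|+2^{r/2}\|z^{(r)}\|_{A_{l+1}}\le(2^{p+1}Q_l)^{1/2}.
\]
Conversely, \eqref{eq:grid2} gives $Q_l(z,Rz,\dots,R^rz)\le(2Np+1)\|z\|_{A_l}^2$.
\end{proof}

The constants $\lambda_0$ and $\gamma_0$ are fixed once for the mesh family and are regarded as known.

\subsection{Coarse Nonlinearities by Smoothing}

For $\omega>0$, the Moreau--Yosida smoothing of a proper convex lower semicontinuous function $g$ on $\R$ is
\begin{equation}\label{eq:moreau}
(\mathcal M_\omega g)(t)=\min_{y\in\R}\Bigl\{g(y)+\frac\omega2(y-t)^2\Bigr\}.
\end{equation}
It is convex and differentiable, and the minimizer is $y=t-(\mathcal M_\omega g)'(t)/\omega$ \cite{Mor}. The graph of its derivative is the image of the graph of $\partial g$ under the shear $(y,\zeta)\mapsto(y+\zeta/\omega,\zeta)$. A difference quotient $c\in[0,\infty]$ therefore becomes
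\begin{equation}\label{eq:shear}
\frac{\omega c}{\omega+c}\in[0,\omega].
\end{equation}
This expression is increasing and $1$-Lipschitz in $c$, so smoothing does not increase the width. The shear also maps a piecewise linear derivative to a piecewise linear one with the same number of breakpoints.

Given a family $g$ on stage $l<\bar l$, we define its \emph{restriction} $g^c=g^{(r)}$ to stage $l+1$ by
\begin{equation}\label{eq:restrict}
g^{(0)}=g/\lambda_l,\qquad g^{(i+1)}_{v'}=\sum_{v\text{ child of }v'}\mathcal M_{\omega_{j+i}}g^{(i)}_v .
\end{equation}
For $l=0$ a Dirichlet vertex contributes $\omega_0t^2/2$, and an empty sum is zero. The \emph{prolongation} of a vector $z^{(r)}$ is the vector $z^{(0)}$ obtained as follows: for $i=r-1,\dots,0$, let $z_v^{(i)}$ be the minimizer in \eqref{eq:moreau} for $g_v^{(i)}$ and $\omega_{j+i}$, with $t$ equal to the value at the parent of $v$.

\begin{lemma}\label{lem:elim}
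The prolongation of a $\theta$-accurate vector for $(A_{l+1},g^c)$ is $\theta$-accurate for $(S_l,g)$.
\end{lemma}
\begin{proof}
Normalize $g_v(0)=0$, write $E^c=E_{A_{l+1},g^c}$, and consider
\[
\mathcal E(z^{(0)},\dots,z^{(r)})=\tfrac12Q_l(z^{(0)},\dots,z^{(r)})+\lambda_l^{-1}\sum_vg_v(z_v^{(0)}).
\]
Minimizing over $z^{(1)},\dots,z^{(r)}$ gives $\lambda_l^{-1}E_{S_l,g}(z^{(0)})$. Minimizing successively over $z^{(0)},\dots,z^{(r-1)}$ gives $E^c(z^{(r)})$, and the vectors computed in the prolongation attain this minimum. In particular, $\min E^c=\lambda_l^{-1}\min E_{S_l,g}$ and $E^c(0)\le\mathcal E(0)=0$. For a $\theta$-accurate $z^{(r)}$ we conclude that
\[
\lambda_l^{-1}E_{S_l,g}(z^{(0)})\le E^c(z^{(r)})\le(1-\theta)E^c(0)+\theta\min E^c\le\theta\lambda_l^{-1}\min E_{S_l,g}.\qedhere
\]
\end{proof}

To keep track of widths, put
\begin{equation}\label{eq:widths}
\Lambda_0=\kappa\max_id_i,\qquad \Lambda_1=n_*\Lambda_0,\qquad \Lambda_l=\Lambda_1\frac{\mu_l}{\mu_1}\ \ (l\ge1),\qquad
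\bar\kappa=\max\Bigl\{1,\frac{\Lambda_0}{\mu_0},\frac{\Lambda_1}{\mu_1}\Bigr\}.
\end{equation}

\begin{lemma}\label{lem:width}
Every correction problem for $\J$ has width $\Lambda_0$. The restriction of a family of width $\Lambda_l$ has width $\Lambda_{l+1}$, and the restriction of a linear pair is linear. Moreover, $\Lambda_l\le\bar\kappa\mu_l$ for all $l$, and $\bar\kappa\lesssim1+\kappa$.
\end{lemma}
\begin{proof}
The first claim is \eqref{eq:slope}. Division by $\lambda_l\ge1$ and smoothing do not increase the width, and widths add under summation. The new lower slopes $c_v$ are obtained from \eqref{eq:shear} and \eqref{eq:restrict}. An index of stage $l+1$ has at most $n_*$ descendants on stage $l$ if $l=0$, and exactly $\mu_{l+1}/\mu_l$ if $l\ge1$. Finally, $d_i\simeq\mu_0\simeq\mu_1\simeq h^N$.
\end{proof}

\section{Multilevel Smoothing Newton Methods}\label{sec:solver}

We first state what the Newton method requires of its corrections and prove convergence under these requirements. We then construct the corrections. Sections~\ref{sec:frame} and~\ref{sec:conv} apply to any instance of Problem~\ref{prob}.

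\subsection{From Line Search to Multilevel Corrections}\label{sec:frame}

\begin{definition}\label{def:adm}
Two procedures, called the \emph{linear cycle} and the \emph{nonlinear cycle}, are \emph{admissible with factor} $q\in(0,1)$ if the first returns a $(1-q)$-accurate vector for every linear pair $(A,g)$, and the second does so for every correction problem for $\J$.
\end{definition}

To \emph{apply} a cycle at a point means to run it on the correction problem there and to add the result. By \eqref{eq:corr}, each application multiplies the energy error by at most $q$.

The linear cycle also measures residuals. Let $z$ be its output for the system $Az=H(x)$, and put $\rho(x)=2H(x)^Tz-\|z\|_A^2$. The definition of accuracy gives
\begin{equation}\label{eq:rho}
(1-q)\|H(x)\|_{A^{-1}}^2\le\rho(x)\le\|H(x)\|_{A^{-1}}^2 .
\end{equation}
For the Newton matrix we smooth $\phi_i$ by its Steklov mean $\frac1{2\varepsilon}\int_{-\varepsilon}^{\varepsilon}\phi_i(\cdot+t)\,dt$. The resulting Jacobian
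\[
V(x,\varepsilon)=\diag\Bigl(\frac{\phi_i(x_i+\varepsilon)-\phi_i(x_i-\varepsilon)}{2\varepsilon}\Bigr)
\]
has entries in $[0,\kappa d_i]$ and can be formed without locating any switching point.

\begin{alg}[Multilevel smoothing Newton method]\label{alg:newton}
Take admissible cycles with factor $q$, an integer $s\ge1$, a tolerance $\eta\in[0,1)$ and $x^0\in\R^n$. For $m=0,1,\dots$:

(1) Stop if $\rho(x^m)\le(1-q)\eta^2\rho(x^0)$ or $q^{\sigma_0+\dots+\sigma_{m-1}}\le\eta^2$. Otherwise set
\[
\varepsilon_m=\min\{1/2,\ \rho(x^m)/\rho(x^0)\},
\]
let $\nu_m$ be the least integer with $q^{\nu_m}\le\varepsilon_m$, and set $\sigma_m=\lceil\nu_m/s\rceil$.

(2) Starting from zero, apply $\nu_m$ linear cycles to $(A+V(x^m,\varepsilon_m))d=-H(x^m)$. Call the result $d^m$.

(3) Set $y^m=x^m+d^m$ if
\begin{equation}\label{eq:test}
\bigl[H(x^m+\tfrac12d^m)+H(x^m+d^m)\bigr]^Td^m\le0,
\end{equation}
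and $y^m=x^m$ otherwise.

(4) Starting from $y^m$, apply $\sigma_m$ nonlinear cycles to $\J$. Call the result $x^{m+1}$.
\end{alg}

Step (2) is an inexact Newton step with the usual forcing term for quadratic convergence \cite{DES}. Pairing a Newton step with a convergent descent step is also the principle of \cite{GS}. The integer $s$ will be of the order of the cost ratio of the two cycles, so that step (2) never costs more than a constant times step (4).

\subsection{Convergence with Admissible Corrections}\label{sec:conv}

\begin{lemma}\label{lem:test}
In every iteration, $\J(y^m)\le\J(x^m)$.
\end{lemma}
\begin{proof}
The function $t\mapsto H(x^m+td^m)^Td^m$ is nondecreasing. Its integral over $[0,1]$ equals $\J(x^m+d^m)-\J(x^m)$ and is at most half the left side of \eqref{eq:test}.
\end{proof}

\begin{lemma}\label{lem:consist}
If all $\phi_i$ are piecewise $C^2$, there are $c,r_0>0$ such that
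\[
\|F(x)-F(x^*)-V(x,\varepsilon)(x-x^*)\|\le c\bigl(\|x-x^*\|^2+\varepsilon\bigr)
\]
whenever $\varepsilon>0$ and $\|x-x^*\|+\varepsilon\le r_0$.
\end{lemma}
\begin{proof}
Choose $r_0$ such that each $\phi_i$ is $C^2$ on $[x_i^*-r_0,x_i^*]$ and on $[x_i^*,x_i^*+r_0]$. Let $c'$ bound the second derivatives there, and put $e=x-x^*$. If $e_i\neq0$, the $i$th component of the remainder is $e_i$ times the difference of two difference quotients of $\phi_i$. For $|e_i|\le\varepsilon$ its modulus is at most $\kappa d_i\varepsilon$. For $|e_i|>\varepsilon$, the points $x_i^*$, $x_i$ and $x_i\pm\varepsilon$ lie in one of the two intervals and within $2|e_i|$ of each other. The mean value theorem then gives the bound $2c'e_i^2$.
\end{proof}

\begin{theorem}[Convergence]\label{thm:conv}
For every $x^0$, Algorithm~\ref{alg:newton} is well defined and
\begin{equation}\label{eq:rate}
\J(x^{m+1})-\J(x^*)\le q^{\sigma_m}\bigl(\J(x^m)-\J(x^*)\bigr),\qquad\sigma_m\ge1 .
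\end{equation}
If it stops at $x^m$, then $\|x^m-x^*\|_A\le\eta\|H(x^0)\|_{A^{-1}}$. If $\eta=0$ and all $\phi_i$ are piecewise $C^2$, it either stops at $x^*$ or converges to $x^*$ Q-quadratically.
\end{theorem}
\begin{proof}
If the algorithm does not stop in step (1), then $0<\varepsilon_m\le1/2$, so $\nu_m,\sigma_m\ge1$. Lemma~\ref{lem:test} and \eqref{eq:corr} give \eqref{eq:rate}. The error bound follows from \eqref{eq:gap} and \eqref{eq:rho} for the first stopping rule, and from \eqref{eq:gap} and \eqref{eq:rate} for the second.

Suppose that the sequence is infinite and that the $\phi_i$ are piecewise $C^2$. Put $e=x^m-x^*$ and $V=V(x^m,\varepsilon_m)$. The constants in this paragraph may depend on the problem and on $x^0$. We have $e\to0$, and $\varepsilon_m=O(\|e\|^2)$ by \eqref{eq:rho}. By Lemma~\ref{lem:consist}, the exact solution $\bar d$ of the Newton system satisfies
\[
e+\bar d=-(A+V)^{-1}\bigl[F(x^m)-F(x^*)-Ve\bigr]=O(\|e\|^2).
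\]
By \eqref{eq:linacc} and \eqref{eq:corr}, $\|d^m-\bar d\|_{A+V}^2\le\varepsilon_m\|\bar d\|_{A+V}^2=O(\|e\|^4)$. Hence $d^m=-e+O(\|e\|^2)$ and $H(x^m+d^m)=O(\|e\|^2)$. Since $F$ is monotone, the left side of \eqref{eq:test} is at most
\[
2H(x^m+d^m)^Td^m-\tfrac12\|d^m\|_A^2=-\tfrac12\|e\|_A^2+O(\|e\|^3).
\]
The Newton step is therefore accepted for all large $m$. Step (4) does not increase $\J$, so \eqref{eq:gap} gives $\|x^{m+1}-x^*\|_A\le\|H(y^m)\|_{A^{-1}}=O(\|e\|^2)$.
\end{proof}

\subsection{Compression and Algorithmic Realization}

A restricted function contains the nonlinearities of all its descendants. Evaluating it on a coarse stage would be as expensive as working on the finest one. We therefore replace each function by a short table before restricting it. As in \cite{CPW}, the table needs to be correct only up to a factor two in the argument. Two linear solves tell us where to sample.

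\begin{alg}[Compression]\label{alg:compress}
Let $(S,g)$ have width $\Lambda$ with lower slopes $c_v$, and let $\delta=2^{-s}$. Put
\[
B=S+\diag(c_v),\qquad b_v=-g_v'(0),\qquad \psi_v(t)=g_v'(t)+b_v-c_vt .
\]

(1) Compute an approximation $\tilde y$ of $y=B^{-1}b$, and then an approximation $\tilde\chi$ of $\chi=B^{-1}|\tilde y|$, each with relative error at most $\delta$ in $\|\cdot\|_B$. Set $w=|\tilde y|+\Lambda|\tilde\chi|$.

(2) Evaluate $\psi_v$ at $0$ and at $\pm2^{-i}w_v$, $i=0,\dots,s$. For consecutive nonnegative sample points $t'<t''$ define
\[
\hat\psi_v(t)=\min\{\psi_v(t')+\Lambda(t-t'),\ \psi_v(t'')\}\qquad(t'\le t\le t''),
\]
and put $\hat\psi_v(t)=\psi_v(w_v)+\Lambda(t-w_v)$ for $t\ge w_v$. For $t\ge0$, define $-\hat\psi_v(-t)$ by applying the same rule to the function $t\mapsto-\psi_v(-t)$.

(3) Return the family $\hat g$ with $\hat g_v'(t)=\hat\psi_v(t)+c_vt-b_v$.
\end{alg}

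From now on we fix
\begin{equation}\label{eq:s}
s=\lceil\log_2(11\bar\kappa^2)\rceil .
\end{equation}

\begin{proposition}[Approximation property]\label{prop:compress}
Let $S\succeq\mu I$, $\mu>0$, be a Stieltjes matrix, and let $g$ have width $\Lambda\le\bar\kappa\mu$ with $\bar\kappa\ge1$. Then $\hat g$ has width $\Lambda$, and each $\hat g_v'$ is piecewise linear with at most $4s+5$ breakpoints. Every $\theta$-accurate vector for $(S,\hat g)$ is $(\theta/4)$-accurate for $(S,g)$.
\end{proposition}
\begin{proof}
Each $\psi_v$ is nondecreasing and $\Lambda$-Lipschitz, with $\psi_v(0)=0$. Hence $\hat\psi_v$ is continuous, interpolates $\psi_v$ at the sample points, and has only the slopes $0$ and $\Lambda$. There are at most $2s+3$ sample points and at most one further breakpoint between neighboring ones. This proves the first two claims.

Let $\Psi_v$ and $\hat\Psi_v$ be the primitives of $\psi_v$ and $\hat\psi_v$ that vanish at $0$. Up to constants, the two energies are
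\[
E(z)=\tfrac12\|z\|_B^2-b^Tz+\sum_v\Psi_v(z_v),\qquad
\hat E(z)=\tfrac12\|z\|_B^2-b^Tz+\sum_v\hat\Psi_v(z_v).
\]
We have $\hat\psi_v\ge\psi_v$ on $[0,\infty)$ and $\hat\psi_v\le\psi_v$ on $(-\infty,0]$. Thus $\hat E\ge E$, and both vanish at $0$. Let $z^*$ minimize $E$ and put $\G=-E(z^*)$. It suffices to prove
\begin{equation}\label{eq:goal}
\hat E(z^*/2)\le-\G/4 .
\end{equation}

\emph{Step 1: a lower bound for $\G$.} Since $\Psi_v(t)\le\Lambda t^2/2$, we have $E(z)\le\bar\kappa\|z\|_B^2-b^Tz$. With $Y=\|y\|_B$, the choice $z=y/(2\bar\kappa)$ gives
\begin{equation}\label{eq:Y}
Y^2\le4\bar\kappa\,\G .
\end{equation}

\emph{Step 2: the sampling window.} There is a diagonal matrix $Z$ with entries in $[0,\Lambda]$ such that $\psi_v(z_v^*)=(Zz^*)_v$. The optimality condition $(B+Z)z^*=By$ gives $z^*=y-(B+Z)^{-1}Zy$. Both $B$ and $B+Z$ are Stieltjes, so $(B+Z)^{-1}\ge0$ and
\[
B^{-1}-(B+Z)^{-1}=B^{-1}Z(B+Z)^{-1}\ge0 .
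\]
Consequently,
\[
|z^*|\le w^*:=|y|+\Lambda B^{-1}|y| .
\]
Put $\zeta=Y/\sqrt\mu$. From $B\succeq\mu I$ we obtain $\|y\|\le\zeta$, $\|\tilde y-y\|\le\delta\zeta$ and $\|w^*\|\le2\bar\kappa\zeta$, as well as
\[
\|\tilde\chi-\chi\|\le\frac{\delta\|\chi\|_B}{\sqrt\mu}\le\frac{\delta\|\tilde y\|}{\mu}\le\frac{2\delta\zeta}{\mu},
\qquad \bigl\|\chi-B^{-1}|y|\bigr\|\le\frac{\delta\zeta}{\mu}.
\]
Since $B^{-1}|y|\ge0$ and $\delta\le1/11$, it follows that
\begin{equation}\label{eq:w}
\|w-w^*\|\le(1+3\bar\kappa)\delta\zeta\le4\bar\kappa\delta\zeta,\qquad \|w\|\le3\bar\kappa\zeta .
\end{equation}

\emph{Step 3: comparison of the primitives.} Consecutive positive sample points differ by a factor two. By monotonicity of $\psi_v$,
\[
\hat\psi_v(t)\le\psi_v(2t)+
\begin{cases}
\Lambda t,&0\le t\le\delta w_v,\\
0,&\delta w_v<t\le w_v,\\
\Lambda(t-w_v),&t>w_v.
\end{cases}
\]
This also holds when $w_v=0$. Integrating, and arguing symmetrically for negative arguments, we find
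\[
\hat\Psi_v(t/2)\le\tfrac12\Psi_v(t)+\tfrac\Lambda2\delta^2w_v^2+\tfrac\Lambda2\bigl(|t|/2-w_v\bigr)_+^2\qquad(t\in\R).
\]
For $t=z_v^*$, Step 2 gives $(|t|/2-w_v)_+\le|w_v^*-w_v|/2$. We sum over $v$ and use \eqref{eq:w} and \eqref{eq:Y}:
\[
\hat E(z^*/2)\le\tfrac12E(z^*)+\tfrac\Lambda2(9+4)\bar\kappa^2\delta^2\zeta^2
\le-\tfrac12\G+\tfrac{13}2\bar\kappa^3\delta^2Y^2
\le-\tfrac12\G+26\bar\kappa^4\delta^2\G .
\]
By \eqref{eq:s}, $26\bar\kappa^4\delta^2\le26/121<1/4$. This proves \eqref{eq:goal}.
\end{proof}

The sign structure used in Step 2 will be that of the auxiliary matrices $S_l$. This is why no maximum principle is needed for $A$.

\begin{alg}[Cycle on stage $l<\bar l$]\label{alg:cycle}
The input is a pair $(A_l,g)$, of width zero for the linear cycle and of width $\Lambda_l$ for the nonlinear cycle.

(1) In the linear cycle, set $\hat g=g$. In the nonlinear cycle, obtain $\hat g$ from Algorithm~\ref{alg:compress} applied to $(S_l,g)$.

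(2) Form the restriction $\hat g^c$ by \eqref{eq:restrict}.

(3) If $l+1=\bar l$, solve the scalar problem $(A_{\bar l},\hat g^c)$ exactly. Otherwise start from zero and apply $8\gamma$ cycles of the same kind on stage $l+1$ to $(A_{l+1},\hat g^c)$.

(4) Return the prolongation of the result.

Each of the two linear systems in Algorithm~\ref{alg:compress} is treated by steps (2)--(4) of the linear cycle, with $16s\gamma$ applications in step (3) in place of $8\gamma$.
\end{alg}

The scalar problem in step (3) amounts to finding the zero of a strictly increasing, explicitly stored piecewise linear function.

\begin{proposition}[Accuracy]\label{prop:acc}
Both cycles on stage $l$ return a $1/(8\gamma_l)$-accurate vector for $(A_l,g)$. In particular, the cycles on stage $0$ are admissible with factor $q=1-1/(8\gamma_0)$.
\end{proposition}
\begin{proof}
We use downward induction on $l$, first for the linear cycle. By Lemma~\ref{lem:width} the coarse problem is linear. Step (3) is either exact or, by \eqref{eq:corr} and the induction hypothesis, multiplies the coarse energy error by at most
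\[
\bigl(1-1/(8\gamma)\bigr)^{8\gamma}\le1/2 .
\]
Its result is thus $1/2$-accurate. By Lemma~\ref{lem:elim} the output is $1/2$-accurate for $(S_l,g)$. By Lemma~\ref{lem:spectral} and \eqref{eq:equiv} it is $1/(2\gamma_l)$-accurate for $(A_l,g)$. With $16s\gamma$ applications, the same argument gives accuracy $1-2^{-2s}$ for $(S_l,g)$. By \eqref{eq:linacc}, this is the accuracy required in Algorithm~\ref{alg:compress}.

In the nonlinear cycle, Proposition~\ref{prop:compress} applies because $S_l$ is Stieltjes, $S_l\succeq A_l\succeq\mu_lI$ and $\Lambda_l\le\bar\kappa\mu_l$. So $\hat g$ has width $\Lambda_l$, and all correction problems for $\hat g^c$ have width $\Lambda_{l+1}$. As before, the induction hypothesis and Lemma~\ref{lem:elim} show that the output is $1/2$-accurate for $(S_l,\hat g)$. It is then $1/8$-accurate for $(S_l,g)$ by Proposition~\ref{prop:compress}, and $1/(8\gamma_l)$-accurate for $(A_l,g)$ by Lemma~\ref{lem:spectral}.
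\end{proof}

\begin{proposition}[Cost]\label{prop:cost}
On stage $l$, the linear cycle takes $\lesssim n_l$ operations and the nonlinear cycle takes $\lesssim sn_l$ operations.
\end{proposition}
\begin{proof}
Through step (3), a call on stage $l\ge1$ generates $(8\gamma)^i$ calls of the same kind on stage $l+i<\bar l$. By \eqref{eq:p},
\begin{equation}\label{eq:geom}
(8\gamma)^in_{l+i}=(8\gamma\,2^{-pN})^in_l\le2^{-i}n_l .
\end{equation}
A call on stage $0$ generates $8\gamma$ calls on stage $1$, and $n_1\lesssim n_0$. It is therefore enough to bound the cost of a call without these recursive calls.

In the linear cycle every derivative is affine. Restriction, prolongation and the formation of a correction problem each take $\lesssim n_l$ operations, since all $A_l$ are sparse. This proves the first claim. It also shows that the two linear solves in Algorithm~\ref{alg:compress} cost $\lesssim sn_l$.

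In the nonlinear cycle we store piecewise linear functions as ordered lists of breakpoints and values, together with the two outer slopes. After compression each list has length at most $4s+5$, regardless of the input. An index of stage $l+1$ has at most $\max\{n_*,2^{pN}\}$ descendants on stage $l$. Hence all lists in \eqref{eq:restrict} have length $\lesssim s$, and they are formed by shearing and merging in $\lesssim sn_l$ operations. The same bound covers the prolongation and the final scalar solve.

It remains to count the sampling in step (1). On stage $0$ it requires $2s+3$ evaluations of each $\phi_i$. On a later stage it requires the values of a shifted list of length $\lesssim s$ at $2s+3$ ordered points, which one pass through the list provides. In both cases the cost is $\lesssim sn_l$.
\end{proof}

\section{Uniform Rate and Complexity}\label{sec:main}

\subsection{Lipschitz Continuous Hysteresis}

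\begin{theorem}[Main result]\label{thm:main}
Let Assumption~\ref{asp:fem} hold; in particular, $N\ge2$ and the meshes are quasi-uniform. There are uniform constants $q\in(0,1)$ and $C$ with the following properties. Let the $\phi_i$ satisfy \eqref{eq:slope}, let $f,x^0\in\R^n$ be arbitrary, and run Algorithm~\ref{alg:newton} with the cycles of Algorithm~\ref{alg:cycle} and with $s$ from \eqref{eq:s}.
\begin{enumerate}
\item[(i)] Each nonlinear cycle takes at most $Cn\log(2+\kappa)$ operations and multiplies $\J-\J(x^*)$ by at most $q$. The iterates satisfy
\[
\|x^m-x^*\|_A\le q^{m/2}\|H(x^0)\|_{A^{-1}} .
\]
\item[(ii)] For $0<\eta<1$, the algorithm stops at a point $x$ with $\|x-x^*\|_A\le\eta\|H(x^0)\|_{A^{-1}}$, and its total number of operations is
\[
W(\eta)\le Cn\log(2+\kappa)\log(2/\eta).
\]
\item[(iii)] If all $\phi_i$ are piecewise $C^2$, then for $\eta=0$ the algorithm stops at $x^*$ or converges Q-quadratically. Moreover,
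\[
W(\eta)\le W_0+Cn\log(2/\eta)\qquad(0<\eta<1).
\]
The number $W_0$ and the constant of the quadratic convergence may depend on the problem and on $x^0$, but not on $\eta$.
\end{enumerate}
Under Assumption~\ref{asp:hyst}, this applies at every time step and for every memory, with $\kappa=\tau L$ for \eqref{eq:semi} and $\kappa=L$ for \eqref{eq:quasi}.
\end{theorem}
\begin{proof}
(i) The factor $q=1-1/(8\gamma_0)$ is uniform by Proposition~\ref{prop:tree}, and $s\lesssim\log(2+\kappa)$ by Lemma~\ref{lem:width}. The claims follow from Propositions~\ref{prop:acc} and~\ref{prop:cost}, together with \eqref{eq:rate} and \eqref{eq:gap}.

(ii) The second stopping rule forces termination, and Theorem~\ref{thm:conv} gives the error bound. The final stopping test costs $\lesssim n$. Suppose that iterations $0,\dots,\bar m$ are carried out. By Proposition~\ref{prop:cost} and $\nu_m\le s\sigma_m$, iteration $m$ costs
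\begin{equation}\label{eq:itcost}
\lesssim n\nu_m+ns\sigma_m\lesssim ns\sigma_m .
\end{equation}
Neither stopping rule held at $x^{\bar m}$. From the second rule, $\sigma_0+\dots+\sigma_{\bar m-1}\lesssim\log(2/\eta)$. From the first,
\begin{equation}\label{eq:last}
\varepsilon_{\bar m}\ge\min\{1/2,(1-q)\eta^2\},
\end{equation}
so that $\sigma_{\bar m}\le\nu_{\bar m}\lesssim\log(2/\eta)$. Summing \eqref{eq:itcost} proves (ii).

(iii) The first claim is part of Theorem~\ref{thm:conv}. The tolerance affects only the stopping time, so we may consider the sequence generated with $\eta=0$. If it is finite, then $W(\eta)$ is bounded. Otherwise, \eqref{eq:rho} shows that $\varepsilon_m/\|x^m-x^*\|^2$ lies between two positive, problem-dependent numbers for large $m$. By quadratic convergence there is $m_0$ such that
\[
\varepsilon_{m+1}\le\varepsilon_m^{3/2}\quad\text{and}\quad\nu_m\ge s\qquad(m\ge m_0).
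\]
For these $m$ we have $s\sigma_m\le2\nu_m\lesssim\log(1/\varepsilon_m)$. By \eqref{eq:itcost} and \eqref{eq:last}, iterations $m_0,\dots,\bar m$ together cost
\[
\lesssim n\sum_{m=m_0}^{\bar m}\log(1/\varepsilon_m)\le3n\log(1/\varepsilon_{\bar m})\lesssim n\log(2/\eta).
\]
Let $W_0$ be the cost of the first $m_0$ iterations.
\end{proof}

\begin{remark}[Arbitrary matrices]\label{rem:general}
For any symmetric positive definite $A$, take $\bar l=1$, $A_1=\omega_0=1$, $\mu_0=\lambda_{\min}(A)$, $\bar\kappa=\max\{1,\Lambda_0/\mu_0\}$ and $Q_0(x,z)=\sum_i(x_i-z)^2+z^2$ with $z\in\R$. Then $S_0$ is Stieltjes, and \eqref{eq:equiv} holds for some $\lambda_0,\gamma_0$ depending only on $A$, by equivalence of norms. The proof of Proposition~\ref{prop:acc} is unchanged. Hence Theorem~\ref{thm:conv} gives global and Q-quadratic convergence on the entire class of \cite[Thm.~4.4]{XC}, with a global factor $q$ that depends on $A$ but not on $F$.
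\end{remark}

\subsection{Discontinuous Nonlinearities}

The contraction factor does not involve $\kappa$, and the Lipschitz condition can be removed when scalar resolvents are available. Jumps of the level functions, as in relay hysteresis, and pointwise constraints are then allowed.

\begin{theorem}\label{thm:graphs}
Let Assumption~\ref{asp:fem} hold. Let $\Phi_i\colon\R\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and put
\[
\J(x)=\tfrac12\|x\|_A^2-f^Tx+\sum_i\Phi_i(x_i).
\]
Count the solution of a scalar inclusion $\omega t+\partial\Phi_i(t)\ni b$, with $\omega>0$, as one operation. From any $x$ with $\J(x)<\infty$, a variant of Algorithm~\ref{alg:cycle} computes $x^+$ with
\[
\J(x^+)-\min\J\le q\,\bigl(\J(x)-\min\J\bigr)
\]
in at most $Cn\log(2+\tau/h^2)$ operations. Here $q$ is the factor of Theorem~\ref{thm:main} and $C$ is uniform.
\end{theorem}
\begin{proof}
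Run the nonlinear cycle on the correction problem at $x$, but omit the compression on stage $0$. By \eqref{eq:shear}, the restricted family on stage $1$ has width $\Lambda_1:=n_*\omega_0$, with $c_v=0$. Use this value in \eqref{eq:widths}, and use
\[
\bar\kappa:=\Lambda_1/\mu_1=n_*(1+4N\tau/h_0^2)\lesssim1+\tau/h^2
\]
in \eqref{eq:s}. Proposition~\ref{prop:acc} then holds on all stages $l\ge1$. Lemmas~\ref{lem:spectral} and~\ref{lem:elim} require no smoothness, so the output on stage $0$ is $1/(2\gamma_0)$-accurate. Now \eqref{eq:corr} gives the contraction.

Since $\bar l\ge2$, the functions on stage $1$ are accessed only through the values of their derivatives in the $8\gamma$ compressions on that stage. By \eqref{eq:moreau} and \eqref{eq:restrict}, each value requires at most $n_*$ scalar inclusions. The prolongation to stage $0$ requires $n$ more. The count in Proposition~\ref{prop:cost} therefore gives $\lesssim sn\lesssim n\log(2+\tau/h^2)$ operations.
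\end{proof}

\begin{remark}
The only properties of $A$ used above are that it has $\lesssim n$ nonzero entries and that it satisfies \eqref{eq:norm} below, which yields a valid choice $\mu_0\simeq h^N$. Both theorems thus hold for a lumped mass matrix, for the stationary case $A=K$ (take $\tau=T=1$), and for axisymmetric problems on domains bounded away from the axis, such as the eddy-current benchmark in \cite{XC}.
\end{remark}

\section{Conclusions}\label{sec:concl}

On quasi-uniform meshes in dimension at least two, an implicit step with piecewise monotone, Lipschitz scalar hysteresis can be solved at a rate independent of the mesh, the time step, the memory and the steepness of the hysteresis loops. The work per digit is linear in the number of unknowns and logarithmic in the Lipschitz constant. For piecewise $C^2$ level functions, the Q-quadratic convergence of the smoothing Newton method is preserved.

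Several questions remain. The constants in \eqref{eq:p} were chosen to make the proof short and are far too large for computation, so a practical cycle with the same guarantee is desirable. We do not know whether the factor $\log(2+\kappa)$ can be removed from the nonasymptotic bound. The work estimate does not cover locally refined meshes, and the compression does not cover vector hysteresis.

\appendix
\section{Equivalence with the Auxiliary Grid}\label{app}

We prove \eqref{eq:equiv} for $l=0$, by an argument of auxiliary space type \cite{Xu}. Let $u$ be the finite element function with nodal values $x_i$, where $x_i=0$ at Dirichlet vertices. Since $\tau\le T$,
\begin{equation}\label{eq:norm}
\|x\|_A^2\simeq\|u\|_{L^2(\Omega)}^2+\tau\|u\|_{H^1(\Omega)}^2\simeq\|u\|_{L^2(\Omega)}^2+\tau\|\nabla u\|_{L^2(\Omega)}^2 .
\end{equation}
It suffices to show that $\|x\|_A^2\lesssim Q_0(x,z)$ for every $z$, and that $Q_0(x,z)\lesssim\|x\|_A^2$ for some $z$.

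For the first inequality, scaling on each simplex gives
\[
\|x\|_A^2\lesssim h^N\sum_ix_i^2+\tau h^{N-2}\sum_{\text{mesh edges }ii'}(x_i-x_{i'})^2 .
\]
Insert $x_i=(x_i-z_{\pi(i)})+z_{\pi(i)}$. The vertex degrees are uniformly bounded, so the terms $x_i-z_{\pi(i)}$ contribute $\lesssim\omega_0\sum_i(x_i-z_{\pi(i)})^2$. Next, $\sum_iz_{\pi(i)}^2\le n_*\|z\|^2$. For each mesh edge $ii'$, join $\pi(i)$ to $\pi(i')$ by a shortest path of grid edges. These paths have length $\lesssim1$, and by quasi-uniformity each grid edge lies on $\lesssim1$ of them. Thus $\sum_{ii'}(z_{\pi(i)}-z_{\pi(i')})^2\lesssim\mathcal L(z)$, and $\|x\|_A^2\lesssim Q_0(x,z)$ follows.

For the second inequality we use Stein's theorem \cite[Ch.~VI, Thm.~5]{Ste}: a bounded Lipschitz domain has a linear extension operator that is bounded both from $L^2(\Omega)$ to $L^2(\R^N)$ and from $H^1(\Omega)$ to $H^1(\R^N)$. Let $U$ be the extension of $u$, and let $z_v$ be the mean of $U$ over the cell $v\in G_0$. Jensen's inequality, and the Poincar\'e inequality on the union of two adjacent cells, give
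\[
\|z\|_{B_0}^2\lesssim\|U\|_{L^2(\R^N)}^2+\tau\|\nabla U\|_{L^2(\R^N)}^2 .
\]
Let $\mathcal B_i$ be the closed ball of radius $\sqrt N\,h$ about the vertex $i$. It contains the cell $\pi(i)$ and a simplex with vertex $i$, on which $U$ is affine. For every constant $c$, scaling on that simplex and Jensen's inequality on the cell give
\[
h^N(x_i-c)^2+h^N(z_{\pi(i)}-c)^2\lesssim\|U-c\|_{L^2(\mathcal B_i)}^2 .
\]
Take first $c=0$ and then $c$ equal to the mean of $U$ over $\mathcal B_i$. The Poincar\'e inequality yields
\[
h^N(x_i-z_{\pi(i)})^2\lesssim\min\bigl\{\|U\|_{L^2(\mathcal B_i)}^2,\ h^2\|\nabla U\|_{L^2(\mathcal B_i)}^2\bigr\}.
\]
The balls have uniformly bounded overlap, and $\omega_0\simeq h^N+\tau h^{N-2}$. Summing over $i$ and using \eqref{eq:norm}, we obtain
\[
Q_0(x,z)\lesssim\|U\|_{L^2(\R^N)}^2+\tau\|\nabla U\|_{L^2(\R^N)}^2\lesssim\|x\|_A^2 .
\]
This completes the proof of Proposition~\ref{prop:tree}.\qed

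\end{document}
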